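\documentclass[journal,10pt,letterpaper,romanappendices]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage{cite}

\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\rth}{\hat{\rho}_{\mathrm{th}}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\allowdisplaybreaks

\begin{document}

\title{Sparse Covert Signaling over Thermal-Noise Bosonic Channels:
A Short Proof of Two-Point Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A sparse covert transmitter sends a fixed quantum state in a small fraction
$\alpha$ of the available modes and is otherwise silent. Tan, Anderson,
Bullock, and Bash studied this scheme on the lossy bosonic channel with nonzero
thermal noise. They showed that, at a fixed mean photon number, a mixture of two
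consecutive Fock states minimizes the $\alpha^2$ coefficient of the adversary's
quantum relative entropy. We give a short, self-contained proof of their
theorem. One geometric series, the overlap of two thermal states, replaces their
Laguerre and Meixner polynomial calculations. One integral identity replaces
their dephasing reduction, truncation, and termwise differentiation. The
argument applies directly to every finite-energy input, including those with
coherences or unbounded photon number, for which the coefficient exists but may
be infinite. It also shows exactly when the coefficient is finite, and that the
minimizer is unique.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Covert signaling aims to hide the very existence of a transmission from an
adversary. On classical Gaussian channels \cite{bash13} and on thermal-noise
bosonic channels \cite{bash15,bullock20}, it obeys a square-root law: the
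transmitter, Alice, can spend a total energy of order $\sqrt n$ in $n$ channel
uses before the adversary, Willie, notices her. \emph{Sparse signaling} meets
this budget by sending a fixed state in a random fraction
$\alpha\propto1/\sqrt n$ of the uses. It has been analyzed for covert sensing
\cite{tahmasbi21} and implemented in radio experiments \cite{bali26}.

Tan, Anderson, Bullock, and Bash \cite[Th.~1]{tan26} identified the least
detectable state of a given energy for this scheme. Willie's quantum relative
entropy (QRE) behaves as $C_W\alpha^2/2$, and a mixture of two consecutive Fock
states minimizes $C_W$. Their proof, the only earlier one we know, reduces to
diagonal inputs by dephasing and data processing, and truncates the Fock space.
It then writes Willie's photon statistics as Laguerre integrals, differentiates
the QRE series term by term, and expands the likelihood ratio in Meixner
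polynomials. The outcome is a formula for $C_W$ in terms of binomial moments, to
which discrete convexity applies.

Here we avoid computing Willie's photon statistics for Fock inputs. Only their
pairwise overlaps enter $C_W$. Thermal states are the generating function of
Fock states, and the channel maps thermal states to thermal states, so one
geometric series gives all these overlaps at once. We also expand the QRE
directly for an arbitrary input. Coherences then appear as nonnegative terms
that can be dropped, and no truncation is needed. The expansion in \cite{tan26}
is proved for diagonal inputs of finite support, so this step also supplies the
remaining cases.

The theorem, the binomial-moment formula for those inputs, and the closing
convexity step are due to \cite{tan26}. Our tools have precedents as well.
Jabbour and Cerf use thermal states to generate Fock-state transition
probabilities \cite{jabbour21}. Computing the $\chi^2$ divergence of a mixture
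from pairwise overlaps is the Ingster--Suslina method \cite{ingster03}, and the
overlap formula for geometric laws belongs to the theory of exponential families
with quadratic variance \cite{morris82,kunisky20}. The QRE expansion is known in
finite dimensions \cite{wang16}, \cite[Lemma~5]{tahmasbi20}, and for classical
distributions \cite{polyanskiy25}. We derive it from the integral representation
of Lesniewski and Ruskai \cite{lesniewski99}, \cite[Eq.~(7)]{ruskai07}, using an
operator comparison like that of Gao and Rouz\'e \cite{gao22}. Our contribution
is the shorter route that these tools give together. We prove everything that we
take from these works.

Section~\ref{sec:preliminaries} fixes the model, and Section~\ref{sec:main}
states and proves the theorem. Section~\ref{sec:implications} records its
consequences for communication and sensing, and Section~\ref{sec:conclusion}
concludes.

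\section{Preliminaries}
\label{sec:preliminaries}

\subsection{System Model}

We write $\{\ket{i}\}_{i\ge0}$ for the Fock basis of one mode and $\hat N$ for
its photon-number operator. The thermal state with mean $x\ge0$ is
\begin{align*}
\rth(x)=\sum_{\ell\ge0}q_\ell(x)\ket{\ell}\bra{\ell},
\qquad q_\ell(x)=\frac{x^\ell}{(1+x)^{\ell+1}}.
\end{align*}
A beam splitter mixes Alice's mode $\hat a$ with an environment mode $\hat e$ in
the state $\rth(\bar n_B)$. Willie receives the mode
$\hat w=\sqrt{1-\eta}\,\hat a-\sqrt{\eta}\,\hat e$, and $\mathcal E$ denotes the
channel from Alice to Willie. We assume $0<\eta<1$ and $\bar n_B>0$, so that he
receives both signal and noise, and set
\begin{align}
T=1-\eta,\qquad m=\eta\bar n_B,\qquad c=\frac{T^2}{m(1+m)}.
\label{eq:parameters}
\end{align}

We need two standard properties of $\mathcal E$ \cite{weedbrook12}. First, the
beam splitter conserves the total photon number and the environment is
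Fock-diagonal. Hence $\bra{k}\mathcal E(\ket{i}\bra{j})\ket{\ell}=0$ unless
$k-\ell=i-j$. Thus diagonal inputs have diagonal outputs, and every state
$\hat\rho$ satisfies
\begin{align}
\bra{\ell}\mathcal E(\hat\rho)\ket{\ell}
=\sum_{i\ge0}\bra{i}\hat\rho\ket{i}\,p_{\ell|i},
\label{eq:diagonal}
\end{align}
where $p_{\ell|i}=\bra{\ell}\mathcal E(\ket{i}\bra{i})\ket{\ell}$. Second,
thermal states are circular Gaussian mixtures of coherent states, whose
amplitudes the beam splitter combines linearly. Adding variances gives
\begin{align}
\mathcal E\big(\rth(x)\big)=\rth(m+Tx).
\label{eq:thermal}
\end{align}

\subsection{Covertness Criterion}

A silent Alice inputs vacuum, and Willie then sees $\hat\rho_0=\rth(m)$, with
eigenvalues $\lambda_\ell=q_\ell(m)>0$. If he sees $\hat\rho_W$ in each of $n$
modes when she is active, covertness requires
$nD(\hat\rho_W\|\hat\rho_0)\le\delta_{\mathrm{QRE}}$. In terms of an orthonormal
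eigenbasis $\{\ket{e_k}\}$ of $\hat\rho_W$ with eigenvalues $r_k$, the QRE is
\begin{align}
D(\hat\rho_W\|\hat\rho_0)
=\sum_{k,\ell}|\langle e_k|\ell\rangle|^2
\Big(r_k\log\frac{r_k}{\lambda_\ell}-r_k+\lambda_\ell\Big).
\label{eq:qre}
\end{align}
This is $\tr[\hat\rho_W(\log\hat\rho_W-\log\hat\rho_0)]$ with
$\tr[\hat\rho_0-\hat\rho_W]=0$ added, which makes every term nonnegative.
Logarithms are natural.

\subsection{Sparse Signaling}

In each mode, Alice sends a fixed state $\hat\rho_A$ with probability
$\alpha\in(0,1)$ and vacuum otherwise. Willie's state is therefore
\begin{align}
\hat\rho_W=(1-\alpha)\hat\rho_0+\alpha\hat\sigma_W,
\qquad \hat\sigma_W=\mathcal E(\hat\rho_A).
\label{eq:mixture}
\end{align}
The only restriction on $\hat\rho_A$ is its mean photon number
$\tr[\hat\rho_A\hat N]=\bar n_S<\infty$. We write $\kappa=\lfloor\bar n_S\rfloor$
and $\beta=\bar n_S-\kappa$.

\section{Characterization of Sparse Signaling}
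\label{sec:main}

The following is \cite[Th.~1]{tan26}, with the range of $C_W$ and its minimum
made explicit.

\begin{theorem}[Optimal sparse input]
\label{thm:main}
Let $0<\eta<1$ and $\bar n_B>0$. For every input $\hat\rho_A$ with mean photon
number $\bar n_S<\infty$, the limit
$C_W=\lim_{\alpha\downarrow0}2D(\hat\rho_W\|\hat\rho_0)/\alpha^2$ exists in
$[0,\infty]$. Thus, whenever $C_W$ is finite,
\begin{align}
D(\hat\rho_W\|\hat\rho_0)=\frac{\alpha^2}{2}C_W+o(\alpha^2).
\label{eq:expansion}
\end{align}
Among all these inputs, $C_W$ is minimized by
\begin{align*}
\hat\rho_A^\star=(1-\beta)\ket{\kappa}\bra{\kappa}
+\beta\ket{\kappa+1}\bra{\kappa+1},
\end{align*}
and the minimum is
\begin{align}
C_W^\star=\sum_{y=1}^{\kappa+1}c^y
\left[\binom{\kappa}{y}+\beta\binom{\kappa}{y-1}\right]^2.
\label{eq:minimum}
\end{align}
\end{theorem}

The value $C_W=\infty$ does occur (Section~\ref{subsec:finite}), so the theorem
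must allow it. The proof rests on two lemmas. The first expresses $C_W$ as a
weighted sum of squared matrix entries. The second evaluates the diagonal part
of that sum.

\subsection{Expansion for an Arbitrary Input}

\begin{lemma}[QRE coefficient]
\label{lem:expansion}
Let $\hat X=\hat\sigma_W-\hat\rho_0$. The limit $C_W$ exists in $[0,\infty]$ and
equals
\begin{align}
C_W=\sum_{k,\ell}w_{k\ell}\,|\bra{k}\hat X\ket{\ell}|^2,
\label{eq:CW}
\end{align}
where
\begin{align*}
w_{k\ell}=\int_0^1\frac{2(1-u)\dif u}{(1-u)\lambda_\ell+u\lambda_k}>0,
\qquad w_{\ell\ell}=\frac1{\lambda_\ell}.
\end{align*}
Moreover, $D(\hat\rho_W\|\hat\rho_0)\le\frac{\alpha^2}{2(1-\alpha)}C_W$ for every
$\alpha\in(0,1)$.
\end{lemma}

\begin{IEEEproof}[Proof idea]
Taylor's formula extracts an exact factor $\alpha^2$ from \eqref{eq:qre}.
Fatou's lemma bounds what remains from below, and
$\hat\rho_W\ge(1-\alpha)\hat\rho_0$ bounds it from above.
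Appendix~\ref{ap:expansion} gives the full proof.
\end{IEEEproof}

\subsection{Overlaps of the Output Distributions}

\begin{lemma}[Overlap identity]
\label{lem:overlap}
For all integers $i,j\ge0$,
\begin{align}
\sum_{\ell\ge0}\frac{p_{\ell|i}\,p_{\ell|j}}{\lambda_\ell}
=\sum_{y\ge0}c^y\binom{i}{y}\binom{j}{y}.
\label{eq:overlap}
\end{align}
\end{lemma}

\begin{IEEEproof}[Proof idea]
For two thermal inputs with small means $x$ and $x'$, the overlap is a geometric
series with sum $1/(1-cxx')$. Comparing coefficients gives \eqref{eq:overlap}.
Appendix~\ref{ap:overlap} gives the full proof.
\end{IEEEproof}

\subsection{Optimization}

Let $\rho_i=\bra{i}\hat\rho_A\ket{i}$ and
$p_\ell=\bra{\ell}\hat\sigma_W\ket{\ell}$, and define the binomial moments
$\mu_y=\sum_i\rho_i\binom{i}{y}\in[0,\infty]$.

\begin{IEEEproof}[Proof (Theorem~\ref{thm:main})]
Lemma~\ref{lem:expansion} gives the existence of $C_W$. Drop the terms with
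$k\ne\ell$ from \eqref{eq:CW}, substitute $p_\ell=\sum_i\rho_ip_{\ell|i}$ from
\eqref{eq:diagonal}, and apply Lemma~\ref{lem:overlap}:
\begin{align}
C_W\ge\sum_{\ell}\frac{(p_\ell-\lambda_\ell)^2}{\lambda_\ell}
=\sum_{\ell}\frac{p_\ell^2}{\lambda_\ell}-1
=\sum_{y\ge1}c^y\mu_y^2.
\label{eq:moments}
\end{align}
The sums can be interchanged because their terms are nonnegative. Equality holds
when $\hat\rho_A$ is diagonal, since then $\hat X$ is diagonal.

For $y\ge1$, the increments $\binom{i+1}{y}-\binom{i}{y}=\binom{i}{y-1}$ are
nondecreasing in $i$. Summing them between $\kappa$ and $i$ gives, for every
$i\ge0$,
\begin{align}
\binom{i}{y}\ge\binom{\kappa}{y}+(i-\kappa)\binom{\kappa}{y-1},
\label{eq:line}
\end{align}
with equality at $i=\kappa$ and $i=\kappa+1$. Averaging over $\{\rho_i\}$ yields
$\mu_y\ge\binom{\kappa}{y}+\beta\binom{\kappa}{y-1}\ge0$, so $C_W\ge C_W^\star$.
The state $\hat\rho_A^\star$ has mean $\bar n_S$, is diagonal, and is supported
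on $\{\kappa,\kappa+1\}$. It therefore attains $C_W^\star$.
\end{IEEEproof}

\subsection{Finiteness and Uniqueness}
\label{subsec:finite}

The proof of the theorem is complete. The same formulas give two further facts,
which we verify in Appendix~\ref{ap:corollary}.

\begin{corollary}
\label{cor:extras}
Under the assumptions of Theorem~\ref{thm:main}:
\begin{enumerate}
\item $C_W<\infty$ if and only if $\sum_{y\ge1}c^y\mu_y^2<\infty$;
\item $\hat\rho_A^\star$ is the only minimizer of $C_W$.
\end{enumerate}
\end{corollary}

In particular, \eqref{eq:expansion} holds with a finite coefficient for every
input of bounded photon number, diagonal or not. A thermal input has
$\mu_y=\bar n_S^{\,y}$, so its coefficient is infinite exactly when
$c\bar n_S^2\ge1$.

\section{Implications for Covert Communication and Sensing}
\label{sec:implications}

The bound in Lemma~\ref{lem:expansion} has no remainder term. Hence
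$\hat\rho_A^\star$ meets the covertness criterion at any blocklength $n$ for
which $n\alpha^2C_W^\star\le2(1-\alpha)\delta_{\mathrm{QRE}}$. For
$\bar n_S\le1$, \eqref{eq:minimum} reduces to $c\bar n_S^2$, the low-brightness
value found in \cite{tan26}.

The proof of Theorem~\ref{thm:main} uses the channel only through the rule
$k-\ell=i-j$ and \eqref{eq:thermal} with $m,T>0$. In the sensing model of
\cite{tan26}, the probe reaches Willie through a pure loss of transmittance
$\gamma^{(h)}$, followed by a channel with transmittance $\tau_W$ and environment
mean $\bar n_W$. Here $h$ indicates whether the target is present. This
composition has both properties, with $T=\gamma^{(h)}\tau_W$ and
$m=(1-\tau_W)\bar n_W$. When these are positive, the theorem holds for each $h$,
with the same minimizer.

\section{Conclusion}
\label{sec:conclusion}

Two-point optimality follows from an integral formula for the QRE, the overlap
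of two thermal states, and the convexity of binomial coefficients. As in
\cite{tan26}, the optimality concerns the leading coefficient for a fixed input
as $\alpha\downarrow0$. We make no claim that $\hat\rho_A^\star$ minimizes the
QRE at a fixed positive $\alpha$.

\appendices

\section{Proof of Lemma~\ref{lem:expansion}}
\label{ap:expansion}

Since $\hat\rho_W\ge(1-\alpha)\hat\rho_0$, every eigenvalue $r_k$ is positive.
For $r,\lambda>0$, Taylor's formula with integral remainder reads
\begin{align*}
r\log\frac r\lambda-r+\lambda
=(r-\lambda)^2\int_0^1\frac{(1-u)\dif u}{(1-u)\lambda+ur}.
\end{align*}
Also, $\hat\rho_W-\hat\rho_0=\alpha\hat X$ gives
$(r_k-\lambda_\ell)\langle e_k|\ell\rangle=\alpha\bra{e_k}\hat X\ket{\ell}$.
Insert both identities into \eqref{eq:qre} and sum the nonnegative terms over
$k$. This yields $2D(\hat\rho_W\|\hat\rho_0)/\alpha^2=F(\alpha)$, where
\begin{align*}
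F(\alpha)&=\sum_\ell\int_0^1 2(1-u)
\bra{\ell}\hat X\hat M_\alpha^{-1}\hat X\ket{\ell}\dif u,\\
\hat M_\alpha&=(1-u)\lambda_\ell\,\mathbb I+u(\hat\rho_0+\alpha\hat X).
\end{align*}
The operator $\hat M_0$ is Fock-diagonal, so $F(0)$ is the right-hand side of
\eqref{eq:CW}.

For fixed $\ell$ and $u<1$, we have
$\hat M_\alpha\ge(1-u)\lambda_\ell\,\mathbb I$, so
$\hat M_\alpha^{-1}\to\hat M_0^{-1}$ in norm as $\alpha\downarrow0$. Fatou's
lemma gives $\liminf_{\alpha\downarrow0}F(\alpha)\ge F(0)$. On the other hand,
$\hat M_\alpha\ge(1-\alpha)\hat M_0$ and inversion reverses the operator order,
so $F(\alpha)\le F(0)/(1-\alpha)$. Thus $F(\alpha)\to F(0)$, whether or not
$F(0)$ is finite, and the stated upper bound holds. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:overlap}}
\label{ap:overlap}

For $a,b\ge0$ with $ab<m(1+m)$, summing a geometric series gives
\begin{align}
&\sum_\ell\frac{q_\ell(m+a)\,q_\ell(m+b)}{q_\ell(m)}\notag\\
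&=\frac{m(1+m)}{m(1+m+a)(1+m+b)-(1+m)(m+a)(m+b)}\notag\\
&=\Big(1-\frac{ab}{m(1+m)}\Big)^{-1}.
\label{eq:geometric}
\end{align}
The series converges because the denominator, which equals $m(1+m)-ab$, is
positive.

For $0\le s<1$, we have
$\sum_is^i\ket{i}\bra{i}=\frac1{1-s}\rth\big(\frac{s}{1-s}\big)$. Applying
$\mathcal E$ and \eqref{eq:thermal},
\begin{align*}
\sum_is^ip_{\ell|i}=\frac1{1-s}\,q_\ell\Big(m+\frac{Ts}{1-s}\Big).
\end{align*}
Hence, for small $s,t\ge0$, \eqref{eq:geometric} with $a=\frac{Ts}{1-s}$ and
$b=\frac{Tt}{1-t}$ gives
\begin{align*}
\sum_{i,j}s^it^j\sum_\ell\frac{p_{\ell|i}\,p_{\ell|j}}{\lambda_\ell}
=\sum_{y\ge0}c^y\frac{s^y}{(1-s)^{y+1}}\,\frac{t^y}{(1-t)^{y+1}}.
\end{align*}
Both sides are convergent power series with nonnegative coefficients. Since
$s^y/(1-s)^{y+1}=\sum_i\binom{i}{y}s^i$, comparing the coefficients of $s^it^j$
proves \eqref{eq:overlap}. \hfill\IEEEQED

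\section{Proof of Corollary~\ref{cor:extras}}
\label{ap:corollary}

\emph{Finiteness.} Necessity follows from \eqref{eq:moments}. Conversely, suppose
$\sum_yc^y\mu_y^2<\infty$. By \eqref{eq:moments}, the diagonal part of
\eqref{eq:CW} is finite and $v_\ell=p_\ell/\sqrt{\lambda_\ell}$ is square
summable. For $k=\ell+d$ with $d\ge1$, positivity of $\hat\sigma_W$ gives
$|\bra{k}\hat X\ket{\ell}|^2\le p_kp_\ell$. With $\zeta=m/(1+m)$, direct
integration gives
\begin{align*}
\sqrt{\lambda_k\lambda_\ell}\,(w_{k\ell}+w_{\ell k})
=\frac{2d\,\zeta^{d/2}\log(1/\zeta)}{1-\zeta^d}=:\omega_d.
\end{align*}
By the Cauchy--Schwarz inequality, the off-diagonal part of \eqref{eq:CW} is at
most
\begin{align*}
\sum_{d\ge1}\omega_d\sum_\ell v_\ell v_{\ell+d}
\le\sum_{d\ge1}\omega_d\sum_\ell v_\ell^2<\infty.
\end{align*}

\emph{Uniqueness.} Suppose $C_W=C_W^\star$. Then \eqref{eq:line} with $y=2$ is an
equality on average. Its two sides differ by $(i-\kappa)(i-\kappa-1)/2$, so
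$\rho_i=0$ for $i\notin\{\kappa,\kappa+1\}$. By positivity, $\hat\rho_A$ is
supported on the span of $\ket{\kappa}$ and $\ket{\kappa+1}$, and its mean fixes
its diagonal. Equality must also hold in \eqref{eq:moments}. Since every
$w_{k\ell}$ is positive, $\hat\sigma_W$ is diagonal. Therefore
\begin{align*}
0=\tr[\hat\sigma_W\hat w]=\sqrt T\tr[\hat\rho_A\hat a]
=\sqrt{T(\kappa+1)}\bra{\kappa+1}\hat\rho_A\ket{\kappa},
\end{align*}
and $\hat\rho_A=\hat\rho_A^\star$. \hfill\IEEEQED

\end{document}
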